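# SHARP CONVERGENCE RATES FOR SPLIT COMMON FIXED POINT AND AVERAGED PROJECTION METHODS WITH VARIABLE WEIGHTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study parallel Mann type iterations for split common fixed point problems in Hilbert spaces when the weights vary arbitrarily in an interval $[a,b]$. Each mapping is demimetric and satisfies an error bound of its own with a constant $\rho\in(0,1]$, where $\rho=1$ for metric projections. The problem is assumed solvable, but no constraint qualification or closed range is required. Under an explicit bound on the step sizes, the squared residual of the $n$th iterate is $O(n^{-\gamma})$, where
$$\gamma=\frac{4\rho\sqrt{ab}}{(\sqrt a+\sqrt b)^2}.$$
No larger exponent depending only on $\rho$ and $b/a$ is valid for all finite families of mappings. In particular, with sufficiently many sets, an arbitrarily small relative variation of the weights can destroy the $O(1/n)$ rate of averaged projections. For larger steps, and for the iteration of Kondo and Takahashi under error bounds, we obtain polynomial rates that are not claimed to be optimal. The same method gives the optimal smoothing exponents for abstract parabolic equations whose bounded coercive forms are only measurable in time.

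*2020 Mathematics Subject Classification.* 47H09, 47J26, 90C25, 35K90.

*Key words and phrases.* Split common fixed point problem, demimetric mapping, averaged projections, rate of convergence, non-autonomous form.

## 1. Introduction

All Hilbert spaces in this paper are real, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. We write $d(x,C)$ for the distance from $x$ to $C$, $P_C$ for the metric projection onto a nonempty closed convex set $C$, and $F(T)$ for the fixed point set of a mapping $T$.

Suppose that $F(T)\neq\emptyset$. Then $T$ is *quasi-nonexpansive* if $\|Tx-q\|\le\|x-q\|$ for every $x$ in its domain and every $q\in F(T)$. Given $\eta<1$, it is *$\eta$-demimetric* [19] if, for all such $x$ and $q$,
$$\frac{1-\eta}{2}\|x-Tx\|^2\le\langle x-q,\ x-Tx\rangle. \tag{1.1}$$
It is *demiclosed* if $x_n\rightharpoonup x$ and $x_n-Tx_n\to0$ imply $x\in F(T)$.

Let $A_i:H\to H_i$ be bounded linear operators and let $T_i:H_i\to H_i$, where $i=1,\dots,m$. We consider the following form of the *split common fixed point problem* [9, 16]:
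$$\text{Find }\ \overline x\in\Omega\equiv\bigcap_{i=1}^m A_i^{-1}F(T_i). \tag{1.2}$$
For metric projections $T_i$, this includes the multiple-sets split feasibility problem [8]. If also $A_i=I$, it is the convex feasibility problem. Kondo and Takahashi proved the following result for four mappings.

**Theorem 1.1** ([14])**.** *Let $A:H_1\to H_2$ be a nonzero bounded linear operator and let $C\subset H_1$ be nonempty, closed, and convex. Assume that $S_1,S_2:C\to C$ and $U:H_1\to C$ are quasi-nonexpansive, that $T:H_2\to H_2$ is $\eta$-demimetric, that all four mappings are demiclosed, and that*
$$\Omega=F(S_1)\cap F(S_2)\cap F(U)\cap A^{-1}F(T)\ne\emptyset .$$
*Take $a_n,b_n,c_n,d_n\in[a,b]\subset(0,1)$ with sum $1$, and $\lambda_n\in[\underline\lambda,\overline\lambda]\subset(0,(1-\eta)/\|A\|^2)$. Then, for any $x_1\in C$, the sequence*
$$x_{n+1}=a_nx_n+b_nS_1x_n+c_nS_2x_n+d_nU\big(I-\lambda_nA^*(I-T)A\big)x_n \tag{1.3}$$
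*converges weakly to a point of $\Omega$.*

The weights in (1.3) may change arbitrarily from one step to the next, as is customary for projection methods [1, 4]. The proof of Theorem 1.1 shows that the squared residuals are summable. Hence one of the first $n$ iterates has squared residual $O(1/n)$, but this gives no rate for $x_n$ itself.

For averaged projections with constant weights, the iteration is gradient descent on a smooth convex function, and the rate $O(1/n)$ for $x_n$ is classical. Polynomial rates are also known for projections in a fixed cyclic order [13, 17]. The rates in [4, 6, 7] allow variable parameters, but they need an assumption on the way the sets intersect or on the range of the linear operator. Such assumptions exclude many ill-posed problems. We know of no earlier rate for $x_n$ with arbitrary variable weights that avoids them.

This paper determines the rate for the parallel iteration
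$$x_{n+1}=x_n-\sum_{i=1}^m w_{n,i}\,\frac{1-\eta_i}{2}\,A_i^*(I-T_i)A_ix_n,\qquad a\le w_{n,i}\le b, \tag{1.4}$$
where $T_i$ is $\eta_i$-demimetric. We assume that each $T_i$ separately satisfies the error bound (2.3) with a constant $\rho\in(0,1]$. For projections this is no restriction, and $\rho=1$. Put
$$\gamma(\rho,K)=\frac{4\rho\sqrt K}{(1+\sqrt K)^2},\qquad K=\frac ba. \tag{1.5}$$

Theorem 3.1 shows that the squared residual is $O(n^{-\gamma(\rho,K)})$ when $\Omega\neq\emptyset$ and $(\sqrt a+\sqrt b)^2\|\sum_iA_i^*A_i\|<2$. It gives a smaller positive exponent for longer steps. Theorem 3.2 shows that (1.5) is optimal over all finite families, already for $A_i=I$. For $\rho=1$, the examples consist of metric projections onto polyhedra. We do not determine the optimal exponent for long steps, or for a prescribed number of mappings when $K>1$.

Section 4 treats averaged projections, the iteration (1.3), and the non-autonomous parabolic equations of Lions [15]. For symmetric forms with ellipticity ratio $K$, the optimal smoothing exponent turns out to be $\gamma(1,K)$ as well.

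Our upper bounds follow a Moreau envelope whose parameter is proportional to the number of remaining steps. Davis and Drusvyatskiy [10] used a Moreau envelope with a fixed parameter as a Lyapunov function. Moving comparison points are familiar from last-iterate analyses of subgradient and stochastic gradient methods [18, 20], and exponents that depend on the step size occur in [2]. The use of affine functions that agree at earlier points of a trajectory comes from the lower bounds in [12, 20].

## 2. Preliminaries

Let $Q$ be a nonempty closed convex subset of a Hilbert space. Then
$$\langle y-P_Qy,\ p-P_Qy\rangle\le0\quad\text{for all }p\in Q. \tag{2.1}$$
The function $\frac12d(\cdot,Q)^2$ is convex, and its gradient $I-P_Q$ is nonexpansive.

Let $T$ be an $\eta$-demimetric mapping of a Hilbert space into itself. Its fixed point set is closed and convex [19]. With $G=\frac{1-\eta}2(I-T)$, condition (1.1) reads
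$$\|Gy\|^2\le\langle Gy,\ y-p\rangle\quad\text{for all }p\in F(T). \tag{2.2}$$
In particular, $\|Gy\|\le d(y,F(T))$. For $\rho\in(0,1]$, we call $T$ *$\rho$-regular* if
$$\|Gy\|\ge\rho\, d(y,F(T))\quad\text{for all }y. \tag{2.3}$$
This is the usual linear regularity of a single operator (see [7]), with a normalized constant. It implies demiclosedness, because $d(\cdot,F(T))$ is weakly lower semicontinuous.

**Example 2.1.** (*regular demimetric mappings*)

1. A metric projection is $(-1)$-demimetric and $1$-regular. Conversely, (2.2) and (2.3) with $\rho=1$ force $G=I-P_{F(T)}$.
2. Let $\varphi$ be convex and $L$-Lipschitz, and let $Q=\{\varphi\le0\}\neq\emptyset$. If $\max\{\varphi,0\}\ge\delta\,d(\cdot,Q)$ with $0<\delta\le L$, then a subgradient projection of $\varphi$ is $(-1)$-demimetric and $(\delta/L)$-regular.

In the next three lemmas, $A:H\to H'$ is a nonzero bounded linear operator, $Q\subset H'$ is closed and convex, and $\Omega=A^{-1}Q\ne\emptyset$. For $x\in H$ and $\tau>0$, put
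$$r(x)=Ax-P_QAx,\qquad f(x)=\|r(x)\|^2,\qquad M_\tau(x)=\min_{q\in H}\big\{\|x-q\|^2+\tau f(q)\big\}.$$
The function $f$ is convex with gradient $2A^*r$. The minimizer $q$ is unique and satisfies
$$x-q=\tau A^*r(q). \tag{2.4}$$

**Lemma 2.1.** *Let $q$ be the minimizer defining $M_\tau(x)$. Then*
$$M_\tau(x)\le d(x,\Omega)^2,\qquad f(x)\le\Big(\|A\|^2+\frac1\tau\Big)M_\tau(x),\qquad M_\tau(x)\le\tau\langle r(x),r(q)\rangle .$$

*Proof.* The first inequality holds because $f$ vanishes on $\Omega$. The second follows from $\sqrt{f(x)}\le\|A\|\|x-q\|+\sqrt{f(q)}$ and the Cauchy–Schwarz inequality. By (2.4) and (2.1),
$$\|x-q\|^2=\tau\langle r(q),Ax-Aq\rangle\le\tau\langle r(q),\ r(x)-r(q)\rangle,$$
which is the third. □

**Lemma 2.2.** *Let $\mu>0$ and $0<\gamma\le1$. Suppose that, for all $q\in H$ and $n\in\mathbb N$,*
$$\|x_{n+1}-q\|^2\le\|x_n-q\|^2-\gamma\mu\langle r(x_n),r(q)\rangle+\mu f(q).$$
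*Then $f(x_n)\le2(\|A\|^2+1/\mu)\,d(x_1,\Omega)^2\,n^{-\gamma}$ for all $n\in\mathbb N$.*

*Proof.* Let $j\ge2$, and take for $q$ the minimizer defining $M_{j\mu}(x_k)$. The hypothesis and Lemma 2.1 give
$$M_{(j-1)\mu}(x_{k+1})\le M_{j\mu}(x_k)-\gamma\mu\langle r(x_k),r(q)\rangle\le\Big(1-\frac\gamma j\Big)M_{j\mu}(x_k).$$
Apply this with $j=n+1-k$ for $k=1,\dots,n-1$. Since $\prod_{j=2}^n(1-\gamma/j)\le2n^{-\gamma}$, the first two inequalities of Lemma 2.1 finish the proof. □

Applied to (1.4), Lemma 2.2 loses part of the exponent because of the squared length of a step. A correction to the envelope removes this loss.

**Lemma 2.3.** *Let $\mu>0$, $0<\gamma\le1$, and $s=\gamma\mu/2$, and assume that $h\equiv\mu\|A\|^2<1$. Let $x_{n+1}=x_n-A^*g_n$, where*
$$\|g_n+s\,r(x_n)\|^2\le2\mu\langle g_n,\ Ax_n-p\rangle\quad\text{for all }p\in Q. \tag{2.5}$$
*Then, for all $n\in\mathbb N$,*
$$f(x_n)\le\frac{18\,e^{2/(1-h)}}{\mu}\,d(x_1,\Omega)^2\,n^{-\gamma}.$$

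*Proof.* For $j\ge2$, define $W_j=M_{j\mu}-sf$. Lemma 2.1 gives $sf\le\frac12(h+1/j)M_{j\mu}$, and hence
$$\tfrac14M_{j\mu}\le W_j\le M_{j\mu}. \tag{2.6}$$

Fix $j\ge3$ and $k$, and let $q$ be the minimizer defining $M_{j\mu}(x_k)$. Write
$$x=x_k,\quad g=g_k,\quad r=r(x),\quad r'=r(q),\quad v=g+sr.$$
From (2.5) with $p=P_QAq$,
$$2\langle g,Ax-Aq\rangle\ge\frac1\mu\|v\|^2-2\langle v,r'\rangle+2s\langle r,r'\rangle.$$
Therefore,
$$\begin{aligned}M_{(j-1)\mu}(x_{k+1})&\le\|x-A^*g-q\|^2+(j-1)\mu\|r'\|^2\\&\le M_{j\mu}(x)-2s\langle r,r'\rangle-\frac1\mu\|v-\mu r'\|^2+\|A^*g\|^2.\end{aligned}$$
Convexity gives $f(x_{k+1})\ge f(x)-2\langle A^*r,A^*g\rangle$. Also, $\|A^*g\|^2+2s\langle A^*r,A^*g\rangle\le\|A^*v\|^2$. Together with Lemma 2.1, these inequalities yield
$$W_{j-1}(x_{k+1})\le W_j(x)-\frac\gamma jM_{j\mu}(x)-\frac1\mu\|v-\mu r'\|^2+\|A^*v\|^2.$$

By (2.4), $A^*v=A^*(v-\mu r')+(x-q)/j$. Thus
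$$\|A^*v\|^2\le\frac{\|A^*(v-\mu r')\|^2}{h}+\frac{\|x-q\|^2}{(1-h)j^2}\le\frac1\mu\|v-\mu r'\|^2+\frac{M_{j\mu}(x)}{(1-h)j^2}.$$
Using (2.6), we arrive at
$$W_{j-1}(x_{k+1})\le\Big(1-\frac\gamma j+\frac4{(1-h)j^2}\Big)W_j(x_k).$$

Apply this with $j=n+2-k$ for $k=1,\dots,n-1$. Since $\sum_{j=3}^{n+1}1/j\ge\log(n/3)$ and $\sum_{j\ge3}1/j^2\le1/2$, we obtain
$$W_2(x_n)\le3e^{2/(1-h)}d(x_1,\Omega)^2n^{-\gamma}.$$
Finally, $f\le6W_2/\mu$ by Lemma 2.1 and (2.6). □

The last lemma is a standard stability property of gradient steps.

**Lemma 2.4.** *Let $\varphi:H\to\mathbb R$ be convex with a nonexpansive gradient. Suppose that $y,g\in H$ and $\delta\ge0$ satisfy $\varphi(x)\ge\varphi(y)+\langle g,x-y\rangle-\delta$ for all $x$. Then, for all $x$,*
$$\|(x-\nabla\varphi(x))-(y-g)\|^2\le\|x-y\|^2+2\delta.$$

*Proof.* The function $\psi(x)=\varphi(x)-\varphi(y)-\langle g,x-y\rangle+\delta$ is nonnegative and convex, and its gradient is nonexpansive. Hence $0\le\psi(x-\nabla\psi(x))\le\psi(x)-\frac12\|\nabla\psi(x)\|^2$. By convexity,
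$$\|\nabla\psi(x)\|^2\le2\psi(x)\le2\delta+2\langle\nabla\psi(x),x-y\rangle.$$
Now expand $\|x-y-\nabla\psi(x)\|^2$. □

## 3. Main theorems

We first prove the rate of convergence.

**Theorem 3.1.** *For $i=1,\dots,m$, let $A_i:H\to H_i$ be a nonzero bounded linear operator between real Hilbert spaces, and let $T_i:H_i\to H_i$ be $\eta_i$-demimetric and $\rho$-regular. Suppose that the set $\Omega$ in (1.2) is nonempty. Let $0<a\le b$, let $x_1\in H$, and define $\{x_n\}$ by (1.4) with arbitrary weights $w_{n,i}\in[a,b]$. Put*
$$\gamma=\gamma(\rho,b/a),\qquad\mu=\frac{(\sqrt a+\sqrt b)^2}{2},\qquad L=\Big\|\sum_{i=1}^mA_i^*A_i\Big\|.$$

(a) *If $\mu L<1$, then for all $n\in\mathbb N$,*
$$\sum_{i=1}^md(A_ix_n,F(T_i))^2\le\frac{18\,e^{2/(1-\mu L)}}{\mu}\,d(x_1,\Omega)^2\,n^{-\gamma}.$$

(b) *If $\|\sum_iw_{n,i}A_i^*A_i\|\le\Lambda<2$ for every $n$, then for all $n\in\mathbb N$,*
$$\sum_{i=1}^md(A_ix_n,F(T_i))^2\le2\Big(L+\frac1\mu\Big)d(x_1,\Omega)^2\,n^{-(1-\Lambda/2)\gamma}.$$

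*Proof.* Set $Ax=(A_1x,\dots,A_mx)$ and $Q=\prod_iF(T_i)$. Then $\|A\|^2=L$, and the sum to be estimated is $f(x_n)$. Put
$$G_{n,i}=\frac{1-\eta_i}2(I-T_i)A_ix_n,\qquad g_n=(w_{n,i}G_{n,i})_{i=1}^m,\qquad E_n=\sum_iw_{n,i}\|G_{n,i}\|^2.$$
Then $x_{n+1}=x_n-A^*g_n$. By (2.2),
$$E_n\le\langle g_n,Ax_n-p\rangle\quad\text{for all }p\in Q. \tag{3.1}$$

Let $s=\gamma\mu/2=\rho\sqrt{ab}$. For $w\in[a,b]$,
$$(w+\sqrt{ab})^2-2\mu w=(w-a)(w-b)\le0.$$
Consequently, (2.3) gives
$$\|g_n+sr(x_n)\|^2\le\sum_i(w_{n,i}+\sqrt{ab})^2\|G_{n,i}\|^2\le2\mu E_n. \tag{3.2}$$
Thus (2.5) holds, and (a) follows from Lemma 2.3.

Under the assumption of (b), $\|A^*g_n\|^2\le\Lambda E_n$. Put $\mu'=\mu/(1-\Lambda/2)$ and $v=g_n+sr(x_n)$. For any $q\in H$, (3.1) and (3.2) yield
$$\begin{aligned}\|x_{n+1}-q\|^2-\|x_n-q\|^2&\le-(2-\Lambda)E_n+2\langle g_n,r(q)\rangle\\&\le-\frac{\|v\|^2}{\mu'}+2\langle v,r(q)\rangle-2s\langle r(x_n),r(q)\rangle\\&\le\mu'f(q)-2s\langle r(x_n),r(q)\rangle.\end{aligned}$$
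Since $2s/\mu'=(1-\Lambda/2)\gamma$ and $\mu'\ge\mu$, Lemma 2.2 gives (b). □

We next show that (1.5) is optimal. The case $\rho=K=1$ is elementary. Take two lines through the origin of the plane that make angles $\pm\phi$ with $x_1$, where $\sin^2\phi=1/N$ and $N\ge2$. For a constant weight $a\le1/2$, the squared residual at $x_N$ is of order $\|x_1\|^2/N$. In every other case $\gamma(\rho,K)<1$, and the following theorem applies.

**Theorem 3.2.** *Let $0<\rho\le1$, $K\ge1$, and $\gamma(\rho,K)<\gamma<1$. There is an integer $m$, depending only on $\rho$, $K$, and $\gamma$, with the following property. Let $a>0$ and $b=Ka$ satisfy $mb\le1$. Then there is $c>0$ such that, for infinitely many $N$, one can find*

- *polyhedra $C_1,\dots,C_m$ in a Euclidean space, with intersection $\Omega\neq\emptyset$,*
- *$(-1)$-demimetric and $\rho$-regular mappings $T_i$ with $F(T_i)=C_i$,*
- *weights $w_{n,i}\in[a,b]$ and a point $x_1\notin\Omega$,*

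*for which the iteration (1.4) with $A_i=I$ satisfies*
$$\sum_{i=1}^md(x_N,C_i)^2\ge c\,d(x_1,\Omega)^2N^{-\gamma}. \tag{3.3}$$
*If $\rho=1$, then $T_i=P_{C_i}$. If $\rho<1$, the $T_i$ need not be continuous. If $K=1$, one can take $m=2$.*

In these examples, the iteration follows a polygon. The time spent on successive edges decreases geometrically, while the residuals increase geometrically. A set receives a large weight when its residual is comparatively small.

*Proof.* **Step 1: Parameters.** If $\rho<1$, put $R=\sqrt K$ and choose $\rho_1\in(\rho,1)$. If $\rho=1$, then $K>1$; put $\rho_1=1$ and choose $R\in(1,\sqrt K)$. In either case, make the choice so that
$$\kappa\equiv\frac{4R}{(1+R)^2}\quad\text{satisfies}\quad\gamma_1\equiv\rho_1\kappa<\gamma.$$
Fix $\theta\in(0,1)$ with $(1-\gamma_1)(1+\theta)>2(1-\gamma)$. For $z\in(0,1)$, put $\alpha=z^{\gamma-1}$, so that $\alpha>1$ and $\alpha z^2<1$. Fix $z$ close to $1$ and a small $\varepsilon\in(0,1/2)$ such that
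$$(1-\gamma_1)(\alpha-\theta)\frac{1+z\theta}{1-z\theta}>(\alpha-1)\frac{1+z}{1-z}, \tag{3.4}$$
$$\frac{\alpha}{1-2\varepsilon}\le\frac{\rho_1\sqrt K}{\rho R}. \tag{3.5}$$
This is possible because the two sides of (3.4) tend to $(1-\gamma_1)(1+\theta)$ and $2(1-\gamma)$ as $z\to1$, and the right side of (3.5) exceeds $1$.

**Step 2: A periodic pattern.** For integers $j\ge0$, define
$$B(j)=1+\Big(\frac1\kappa-1\Big)(1-\theta^j),\qquad D(j)=1+\Big(\frac1{\gamma_1}-1\Big)(1-\theta^j).$$
Then $1\le D(j)/B(j)\le1/\rho_1$.

Consider the stationary Markov chain on $\{-1,1\}$ that changes sign with probability $(1-\theta)/2$. By the ergodic theorem, it has a sample path whose empirical correlation at every lag $j$ tends to $\theta^j$. Extend the first $p$ terms of this path to a $p$-periodic sequence $\{\omega_i\}$, and put $\Phi_i=R^{\omega_i/2}$. Write $\operatorname{av}_i$ for the average over $i=1,\dots,p$.

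The pairs $(\omega_i,\omega_{i+j})=(1,-1)$ and $(-1,1)$ occur equally often in a period. Hence
$$B_p(j)\equiv\operatorname{av}_i\frac{\Phi_i}{\Phi_{i+j}}=\operatorname{av}_i\frac{\Phi_{i+j}}{\Phi_i}=1+\Big(\frac1\kappa-1\Big)\big(1-\operatorname{av}_i\omega_i\omega_{i+j}\big).$$
Thus $B_p(0)=1$, $1\le B_p(j)\le2/\kappa$, and $B_p(j)\to B(j)$ for each $j$ as $p\to\infty$. Set
$$D_p(j)=\frac{D(j)}{B(j)}B_p(j),\qquad E_p(j)=D_p(j+1)-\alpha D_p(j),\qquad Y_p(j)=\alpha-\sum_{t=1}^j(\alpha z^2)^tE_p(t).$$
These three sequences are bounded uniformly in $p$ and $j$. We claim that, for large $p$,
$$\min_{\phi\in\mathbb R}\ \sum_{j\in\mathbb Z}z^{|j|}E_p(|j|)\cos j\phi>0, \tag{3.6}$$
$$Y_p(j)\le\alpha^{j+1}D_p(j)\quad\text{for all }j\ge1. \tag{3.7}$$

Let $E$ and $Y$ be the pointwise limits of $E_p$ and $Y_p$. We have
$$\gamma_1E(j)=(1-\gamma_1)(\alpha-\theta)\theta^j-(\alpha-1).$$
The series in (3.6) therefore converges, uniformly in $\phi$ as $p\to\infty$, to
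$$\gamma_1^{-1}\big[(1-\gamma_1)(\alpha-\theta)\mathcal P_{z\theta}(\phi)-(\alpha-1)\mathcal P_z(\phi)\big],$$
where $\mathcal P_t(\phi)=(1-t^2)/(1-2t\cos\phi+t^2)$ is the Poisson kernel. This expression is positive at $\phi=0$ by (3.4). It is then positive for every $\phi$, because
$$\frac{\mathcal P_t(\phi)}{\mathcal P_t(0)}=\Big(1+\frac{2t(1-\cos\phi)}{(1-t)^2}\Big)^{-1}$$
is nonincreasing in $t$. This proves (3.6).

As $D$ is strictly increasing, $E(t)>-(\alpha-1)D(j)$ for $1\le t\le j$. Hence, for $j\ge1$,
$$Y(j)<\alpha+j(\alpha-1)D(j)\le\alpha^{j+1}D(j).$$
Since $Y_p$ is uniformly bounded and $D_p\ge1$, (3.7) holds for all $j$ beyond a bound independent of $p$. The strict inequality above covers the remaining $j$ when $p$ is large. This proves the claim.

Fix such a $p$ and put $m=2p$. If $K=1$, then $R=1$ and $B_p=B=1$, so $p=1$ will do.

**Step 3: A polygon and affine functions.** Let $J\in\mathbb N$ and $\tau\ge1$, and put $\tau_k=\tau z^{2(k-J)}$ for $0\le k\le J$. The constants implied by $O(\cdot)$ below are independent of $J$, $\tau$, and all indices.

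Choose a basis $e_*,e_0,\dots,e_{J-1}$ of $\mathbb R^{J+1}$ with
$$\|e_*\|=1,\qquad\langle e_*,e_k\rangle=\zeta z^k,\qquad\langle e_k,e_l\rangle=z^{|k-l|}E_p(|k-l|).$$
Here $\zeta>0$ is small and independent of $J$. Such a basis exists: by (3.6), the Toeplitz block of the prescribed Gram matrix is uniformly positive definite, and the off-diagonal block has norm at most $\zeta/\sqrt{1-z^2}$. The smallest eigenvalue of the Gram matrix is thus bounded below by a positive number independent of $J$. In particular,
$$\|u\|^2=O\Big(\langle u,e_*\rangle^2+\sum_l\langle u,e_l\rangle^2\Big)\quad\text{for all }u\in\mathbb R^{J+1}. \tag{3.8}$$

For $0\le k<J$, define the vertices of the polygon and the affine functions $\Psi_k$ by
$$\xi_0=0,\qquad\xi_k-\xi_{k+1}=\Delta_k\equiv\alpha^k\sqrt{\tau_k}\,e_k,\qquad\Psi_k(\xi)=\alpha^{2k+1}+\frac{\langle\Delta_k,\ \xi-\xi_{k+1}\rangle}{\tau_k}.$$
Then
$$\Psi_k(\xi_l)-\Psi_k(\xi_{l+1})=\begin{cases}\alpha^{k+l}E_p(k-l),&l\le k,\\ \alpha^{k+l}z^{2(l-k)}E_p(l-k),&l>k.\end{cases} \tag{3.9}$$
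Summation gives
$$\Psi_k(\xi_l)=\begin{cases}\alpha^{k+l}D_p(k+1-l),&l\le k+1,\\ \alpha^{2k}Y_p(l-k-1),&l>k+1.\end{cases}$$
It follows that $|\Psi_k(\xi_l)|=O(\alpha^{k+\min\{k,l\}})$ and, by (3.7),
$$\Psi_k(\xi_l)\le\alpha^{k+l}D_p(|k+1-l|),\quad\text{with equality if }l\le k+1. \tag{3.10}$$

We now write $\Psi_k$ as a weighted average of $p$ affine functions. For $i=1,\dots,p$, put
$$\sigma_{i,l}=\alpha^l\Phi_{i+l},\qquad\pi_{i,k}=\frac{\alpha^k}{\Phi_{i+k+1}},\qquad\beta=\operatorname{av}_i\frac1{\Phi_i}.$$
Note that $\operatorname{av}_i\pi_{i,k}\sigma_{i,l}=\alpha^{k+l}B_p(|k+1-l|)$ and $\operatorname{av}_i\pi_{i,k}=\beta\alpha^k$. The bound on $|\Psi_k(\xi_l)|$ provides an integer $j_0\ge1$, independent of $J$ and $\tau$, such that $\Psi_k(\xi_l)/(\beta\alpha^k)\le\sigma_{i,l}$ whenever $l>k+j_0$.

Let $\ell_{i,k}$ be the unique affine function on $\mathbb R^{J+1}$ whose values at the vertices are
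$$\ell_{i,k}(\xi_l)=\begin{cases}\dfrac{\sigma_{i,l}\,\Psi_k(\xi_l)}{\alpha^{k+l}B_p(|k+1-l|)},&l\le k+j_0,\\[3mm] \dfrac{\Psi_k(\xi_l)}{\beta\alpha^k},&l>k+j_0,\end{cases}$$
and whose gradient $u_{i,k}$ satisfies $\langle u_{i,k},e_*\rangle=\zeta/(\beta\sqrt{\tau_0})$. From (3.10) and $1\le D_p/B_p\le1/\rho_1$, we obtain
$$\ell_{i,k}(\xi_l)\le\frac{\sigma_{i,l}}{\rho_1}\ \text{ for all }l,\qquad\ell_{i,k}(\xi_l)\ge\sigma_{i,l}\ \text{ for }l=k,k+1. \tag{3.11}$$
The functions $\operatorname{av}_i\pi_{i,k}\ell_{i,k}$ and $\Psi_k$ agree at every vertex. Both have derivative $\alpha^k\zeta/\sqrt{\tau_0}$ along $e_*$. They are therefore equal, so that
$$\Delta_k=\tau_k\operatorname{av}_i\pi_{i,k}u_{i,k}. \tag{3.12}$$

Next, we have
$$\langle u_{i,k},e_l\rangle=\frac{\ell_{i,k}(\xi_l)-\ell_{i,k}(\xi_{l+1})}{\alpha^l\sqrt{\tau_l}}=O\Big(\frac{z^{|k-l|}}{\sqrt{\tau_k}}\Big).$$
For $l\le k+j_0$, this follows from the bound $|\ell_{i,k}(\xi_l)|=O(\alpha^l)$, which holds at every vertex. For $l>k+j_0$, it follows from (3.9). Thus (3.8) gives
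$$\|u_{i,k}\|^2=O(1/\tau_k). \tag{3.13}$$
Finally, $\ell_{i,k}(0)\le\sqrt R/\rho_1$ by (3.11). Hence every $\ell_{i,k}$ is nonpositive at the point
$$\xi_*=-\frac{\beta\sqrt{R\tau_0}}{\zeta\rho_1}\,e_*,\qquad\text{for which}\quad\|\xi_*\|^2=O(\tau_0). \tag{3.14}$$

**Step 4: The sets.** In $H=\mathbb R^{J+1}\times\mathbb R$, consider the $m$ polyhedra
$$C_i^\pm=\{(\xi,t):\ \ell_{i,k}(\xi)\le\pm t\ \text{ for all }k\},\qquad i=1,\dots,p.$$
They all contain $(\xi_*,0)$. If $\tau$ is large, there are integers $n_k$ with
$$\nu_k\equiv\frac{\tau_k}{m\sqrt{ab}\,n_k}\in[1-2\varepsilon,\ 1-\varepsilon].$$
Divide the $k$th edge of the polygon into $n_k$ equal parts. List the resulting distinct points of $\mathbb R^{J+1}\times\{0\}$ in order as $y_1=(\xi_0,0),\dots,y_N=(\xi_J,0)$, where $N=1+\sum_kn_k$.

Fix $n<N$ and write $y_n=(\widehat\xi,0)$, where $\widehat\xi=(1-\lambda)\xi_k+\lambda\xi_{k+1}$ and $0\le\lambda<1$. Put
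$$\sigma_i=(1-\lambda)\sigma_{i,k}+\lambda\sigma_{i,k+1},\qquad\widetilde\sigma_i=\alpha^k\big((1-\lambda)\Phi_{i+k}+\lambda\Phi_{i+k+1}\big).$$
Then $\sigma_i/\alpha\le\widetilde\sigma_i\le\sigma_i$ and $1/R\le\pi_{i,k}/\widetilde\sigma_i\le R$. By (3.11),
$$\sigma_i\le\ell_{i,k}(\widehat\xi)\le\sigma_i/\rho_1,\qquad d(y_n,C_i^\pm)\le\sigma_i/\rho_1. \tag{3.15}$$
Define
$$s_i=\begin{cases}\nu_k\widetilde\sigma_i,&\rho<1,\\ \sigma_i,&\rho=1,\end{cases}\qquad g_i^\pm=s_i(u_{i,k},\mp1),\qquad w_{n,i}=\frac{\sqrt{ab}\,\nu_k\pi_{i,k}}{s_i}.$$
At step $n$, both $C_i^+$ and $C_i^-$ receive the weight $w_{n,i}$. This weight lies in $[a,b]$, because $R=\sqrt K$ when $\rho<1$, and by (3.5) when $\rho=1$. From (3.12),
$$y_{n+1}=y_n-\sum_{i,\pm}w_{n,i}\,g_i^\pm. \tag{3.16}$$

**Step 5: The iteration follows the polygon.** Suppose first that $\rho<1$. Define $T_i^\pm y_n=y_n-g_i^\pm$ for each $n<N$, and let $T_i^\pm=P_{C_i^\pm}$ elsewhere. Since $y_n\notin C_i^\pm$, we have $F(T_i^\pm)=C_i^\pm$.

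For large $\tau$, (3.13) gives $(1-\varepsilon)(1+\|u_{i,k}\|^2)\le1$. For $(\xi,t)\in C_i^\pm$, (3.15) then yields
$$\langle g_i^\pm,\ y_n-(\xi,t)\rangle=s_i\big(\ell_{i,k}(\widehat\xi)-\ell_{i,k}(\xi)\pm t\big)\ge s_i\sigma_i\ge\|g_i^\pm\|^2.$$
By (3.5) and (3.15),
$$\|g_i^\pm\|\ge s_i\ge\frac{1-2\varepsilon}{\alpha}\sigma_i\ge\rho\,d(y_n,C_i^\pm).$$
Thus $T_i^\pm$ is $(-1)$-demimetric and $\rho$-regular. With $x_1=y_1$, (3.16) shows that $x_n=y_n$ for all $n\le N$.

Suppose now that $\rho=1$, and let $T_i^\pm=P_{C_i^\pm}$. Then $x_{n+1}=x_n-\nabla\varphi_n(x_n)$, where
$$\varphi_n=\frac12\sum_{i,\pm}w_{n,i}\,d(\cdot,C_i^\pm)^2.$$
The gradient of $\varphi_n$ is nonexpansive because $mb\le1$. For $x=(\xi,t)$, we have
$$d(x,C_i^\pm)\ge\frac{\ell_{i,k}(\xi)\mp t}{\sqrt{1+\|u_{i,k}\|^2}}. \tag{3.17}$$
Using the inequality $\frac12d^2\ge\|g_i^\pm\|d-\frac12\|g_i^\pm\|^2$ and then (3.15) with $\rho_1=1$, we obtain
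$$\begin{aligned}\tfrac12d(x,C_i^\pm)^2&\ge\sigma_i\big(\ell_{i,k}(\xi)\mp t\big)-\tfrac12\sigma_i^2\big(1+\|u_{i,k}\|^2\big)\\&\ge\tfrac12d(y_n,C_i^\pm)^2+\langle g_i^\pm,x-y_n\rangle-\tfrac12\sigma_i^2\|u_{i,k}\|^2.\end{aligned}$$
By (3.13) and (3.16), Lemma 2.4 applies to $\varphi_n$ with $y=y_n$, $g=y_n-y_{n+1}$, and $\delta=O(\alpha^{2k}/\tau_k)$. The $k$th edge has $n_k=O(\tau_k)$ steps. Summing over all steps gives
$$\|x_N-y_N\|^2\le\|x_1-y_1\|^2+O(\alpha^{2J}). \tag{3.18}$$
Moreover, the symmetry between $C_i^+$ and $C_i^-$ keeps the iteration in the hyperplane $t=0$ if it starts there.

**Step 6: Conclusion.** Let $x_1=y_1$. In both cases, $x_N=(\xi,0)$ with $\|\xi-\xi_J\|=O(\alpha^J)$. By (3.11) and (3.13),
$$\ell_{i,J-1}(\xi)\ge\alpha^J\big(R^{-1/2}-O(\tau^{-1/2})\big).$$
Fix $\tau$ sufficiently large, independently of $J$. Then (3.17), which holds in both cases, gives
$$d(x_N,C_i^\pm)\ge\frac{\alpha^J}{2\sqrt R}. \tag{3.19}$$
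When $\rho=1$, (3.18) allows us to choose $\tau$ so that (3.19) holds for every starting point in the hyperplane $t=0$ within distance $\alpha^J$ of $y_1$. This will be used in Section 4.

By (3.14), $d(y_1,\Omega)^2=O(\tau z^{-2J})$. Also, $N>n_0\ge\tau_0\ge z^{-2J}$. Since $\alpha^{2J}z^{2J}=z^{2\gamma J}\ge N^{-\gamma}$, (3.19) implies (3.3). Finally, $N\to\infty$ as $J\to\infty$. □

## 4. Applications

We apply the preceding results to averaged projections and to the iteration (1.3), and then pass to continuous time.

### 4.1. Convex feasibility and split feasibility problems

By Example 2.1, Theorem 3.1 applies with $\rho=1$ to every solvable multiple-sets split feasibility problem. For convex feasibility, (1.4) becomes
$$x_{n+1}=x_n+\sum_{i=1}^mw_{n,i}(P_{C_i}x_n-x_n),\qquad w_{n,i}\in[a,b]. \tag{4.1}$$
In this case the slow convergence occurs along a single sequence.

**Theorem 4.1.** *Let $K\ge1$ and $\gamma_0=4\sqrt K/(1+\sqrt K)^2$.*

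(a) *Let $C_1,\dots,C_m$ be closed convex sets with a common point in a real Hilbert space, and let $b=Ka>0$. Then (4.1) satisfies $\sum_id(x_n,C_i)^2=O(n^{-\gamma_0})$ if $m(\sqrt a+\sqrt b)^2<2$. It satisfies $\sum_id(x_n,C_i)^2=O(n^{-\gamma_0/2})$ if $\sum_iw_{n,i}\le1$ for all $n$.*

(b) *Let $K>1$ and $\gamma'>\gamma_0$. There is an integer $m$ such that, whenever $b=Ka>0$ and $mb\le1$, there exist $m$ closed convex subsets of $\ell^2$ with a common point, weights in $[a,b]$, and a starting point for which (4.1) satisfies*
$$\limsup_{n\to\infty}\ n^{\gamma'}\sum_{i=1}^md(x_n,C_i)^2=\infty.$$

*Proof.* Part (a) is Theorem 3.1 with $L=m$ and, for its second assertion, $\Lambda=1$.

For (b), fix $\gamma$ with $\gamma_0<\gamma<\min\{\gamma',1\}$. Take the examples from the proof of Theorem 3.2 for integers $J_1<J_2<\cdots$, with lengths $N_1,N_2,\dots$, and concatenate their lists of weights. The $j$th list begins after $t_j=\sum_{l<j}(N_l-1)$ steps. Choose $J_j$ inductively so that
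$$\alpha^{J_j}\ge t_j\sqrt R,\qquad N_j\ge\max\{t_j,2^j\}.$$

Run the $j$th example from its point $y_1$ with the concatenated weights. Every step is a nonexpansive mapping that preserves the hyperplane $t=0$ and, by (3.15), moves $y_1$ by at most $\sqrt R$. After $t_j$ steps, the iterate is therefore within distance $\alpha^{J_j}$ of $y_1$. By Step 6, the bound (3.19) holds for the iterate with index $n=t_j+N_j$.

Translate the $j$th example so that $(\xi_*,0)$ is the origin, and rescale it so that its starting point has norm $1/j$. Form the Hilbert direct sum of all the examples, using the products of the corresponding sets. Projections onto these products act componentwise. Hence, for $n=t_j+N_j$,
$$\sum_id(x_n,C_i)^2\ge c\,j^{-2}n^{-\gamma},$$
where $c>0$ is independent of $j$. Since $n\ge2^j$ and $\gamma'>\gamma$, the assertion follows. □

The weights in (b) can also be made to sum to $1$. Take $m(a+b)=1$ and add $m$ copies of the whole space, with weights $a+b-w_{n,i}$. Thus the optimal exponent for the unrelaxed method $x_{n+1}=\sum_iw_{n,i}P_{C_i}x_n$, over all finite families, lies between $\gamma_0/2$ and $\gamma_0$. It is of order $K^{-1/2}$ as $K\to\infty$.

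### 4.2. Common fixed point and split common fixed point problems

The iteration (1.3) contains a composition, so it is not of the form (1.4). Lemma 2.2 still gives a rate throughout the parameter range of Theorem 1.1.

**Theorem 4.2.** *In addition to the assumptions of Theorem 1.1, suppose that there is $\delta\in(0,1]$ such that each $S\in\{S_1,S_2,U,T\}$ satisfies $\|x-Sx\|\ge\delta\,d(x,F(S))$ on its domain. Put*
$$f(x)=d(x,F(S_1))^2+d(x,F(S_2))^2+d(x,F(U))^2+d(Ax,F(T))^2.$$
*Then there are $c,\gamma>0$, depending only on $a,\underline\lambda,\overline\lambda,\eta,\|A\|$, and $\delta$, such that the sequence (1.3) satisfies*
$$f(x_n)\le c\,d(x_1,\Omega)^2\,n^{-\gamma}\quad\text{for all }n\in\mathbb N.$$

*Proof.* The four fixed point sets are closed and convex. Hence $f$ has the form used in Section 2, for the operator $x\mapsto(x,x,x,Ax)$. Put $g_n=(I-T)Ax_n$, $y_n=x_n-\lambda_nA^*g_n$, and
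$$E_n=\|x_n-S_1x_n\|^2+\|x_n-S_2x_n\|^2+\|x_n-Uy_n\|^2+\|g_n\|^2.$$
Below, $k_1,k_2,k_3$ are positive constants that depend only on the listed parameters. We have
$$\|x_n-y_n\|\le\overline\lambda\|A\|\sqrt{E_n},\qquad\|y_n-Uy_n\|\le(1+\overline\lambda\|A\|)\sqrt{E_n}.$$
The error bounds therefore imply $f(x_n)\le k_1E_n$.

If $S$ is quasi-nonexpansive, then $\|Sx-q\|^2-\|x-q\|^2$ is an affine function of $q$ that has gradient $2(x-Sx)$ and is nonpositive on $F(S)$. Thus, for every $q\in H_1$,
$$\|Sx-q\|^2\le\|x-q\|^2+2\|x-Sx\|\,d(q,F(S)).$$
Similarly, (1.1) at the fixed point $P_{F(T)}Aq$ gives
$$\|y_n-q\|^2\le\|x_n-q\|^2-\lambda_n(1-\eta-\lambda_n\|A\|^2)\|g_n\|^2+2\lambda_n\|g_n\|\,d(Aq,F(T)).$$

Recall that $\|\sum_it_iv_i\|^2=\sum_it_i\|v_i\|^2-\sum_{i<j}t_it_j\|v_i-v_j\|^2$ when $\sum_it_i=1$. Apply this identity to $x_{n+1}-q$ and insert the preceding inequalities. The result is
$$\begin{aligned}\|x_{n+1}-q\|^2-\|x_n-q\|^2&\le-2k_2E_n+2k_3\sqrt{E_nf(q)}\\&\le-\alpha f(x_n)+\beta f(q)\\&\le-2\sqrt{\alpha\beta}\,\langle r(x_n),r(q)\rangle+2\beta f(q),\end{aligned}$$
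where $\alpha=k_2/k_1$ and $\beta=\max\{\alpha,k_3^2/k_2\}$. Lemma 2.2 applies with $\mu=2\beta$ and $\gamma=\sqrt{\alpha/\beta}$. □

The additional assumption is automatic when all four mappings are metric projections. In general it cannot be omitted. Take $C=H_1=H_2$ and $U=T=I$, let all four weights equal $1/4$, and let $S_1,S_2$ be the mappings from Theorem 3.2 with $K=1$ and $\rho=\delta<1$. These examples show that the exponent in Theorem 4.2 cannot exceed $\delta$.

### 4.3. Non-autonomous evolution equations

Let $V$ and $H$ be separable Hilbert spaces, with $V$ densely and continuously embedded in $H$. Let $\mathfrak a(t;\cdot,\cdot)$, $0\le t\le t_0$, be bilinear forms on $V$ that are measurable in $t$ and satisfy
$$\mathfrak a(t;v,v)\ge a\|v\|_V^2,\qquad|\mathfrak a(t;u,v)|\le b\|u\|_V\|v\|_V. \tag{4.2}$$
By the theorem of Lions [15], each $u_0\in H$ determines a unique $u\in L^2(0,t_0;V)\cap H^1(0,t_0;V')$ such that
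$$\langle u'(t),v\rangle+\mathfrak a(t;u(t),v)=0\quad(v\in V,\ \text{a.e. }t),\qquad u(0)=u_0. \tag{4.3}$$
Functions in this class are continuous with values in $H$, and $\|u\|_H^2$ is absolutely continuous with derivative $2\langle u',u\rangle$.

In this setting the envelope is
$$M_\tau(x)=\min_{q\in V}\big\{\|x-q\|_H^2+\tau\|q\|_V^2\big\}.$$
For $0<\theta<1$, the real interpolation space $(H,V)_{\theta,\infty}$ consists of those $x\in H$ with $\sup_{\tau>0}\tau^{-\theta}M_\tau(x)<\infty$.

Solutions of such equations are known to gain some regularity, by an amount that depends on the ellipticity constants [3, 11]. Counterexamples that limit the gain are given in [5]. To our knowledge, the following optimal exponents are new.

**Theorem 4.3.** *Let $0<a<b$. For general forms satisfying (4.2), put*
$$\gamma=\frac{2a}{a+b},\qquad\mu=\frac{b(a+b)}a.$$
*For symmetric forms satisfying (4.2), put*
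$$\gamma=\frac{4\sqrt{ab}}{(\sqrt a+\sqrt b)^2},\qquad\mu=\frac{(\sqrt a+\sqrt b)^2}2.$$
*In either case, the solution of (4.3) satisfies*
$$M_\tau(u(t))\le\Big(\frac{\tau}{\tau+\mu t}\Big)^\gamma\|u_0\|_H^2\quad\text{for all }\tau>0\text{ and }0<t\le t_0. \tag{4.4}$$
*In particular, $u(t)\in(H,V)_{\gamma,\infty}$ for every such $t$. In either case, for each $\gamma'\in(\gamma,1)$, there exist $H$, $V$, $t_0$, forms of the given class, and a solution with $u(t_0)\notin(H,V)_{\gamma',\infty}$.*

*Proof.* Write $\mathfrak a(t;u,v)=\langle B(t)u,v\rangle_V$, and put $g=B(t)u(t)$ and $s=\gamma\mu/2$. We first verify the analogue of (2.5):
$$\|g+su\|_V^2\le2\mu\langle g,u\rangle_V. \tag{4.5}$$
In the general case $s=b$, and the left side is at most $2b^2\|u\|_V^2+2b\langle g,u\rangle_V\le2\mu\langle g,u\rangle_V$. In the symmetric case $s=\sqrt{ab}$, and $(B+s)^2-2\mu B=(B-a)(B-b)\le0$.

The minimizer $q=J_\tau x$ defining $M_\tau(x)$ is characterized by
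$$\langle x-q,v\rangle_H=\tau\langle q,v\rangle_V\quad\text{for all }v\in V.$$
The operator $J_\tau$ extends to a bounded symmetric operator from $V'$ to $V$ that depends smoothly on $\tau>0$. Moreover,
$$M_\tau(x)=\|x\|_H^2-\langle x,J_\tau x\rangle,\qquad\partial_\tau M_\tau(x)=\|q\|_V^2,$$
and $M_\tau(x)=\tau\langle x,q\rangle_V$ for $x\in V$.

Let $\tau(t)>0$ be affine with slope $-\mu$, and put $q=J_{\tau(t)}u(t)$. By these formulas, $M(t)=M_{\tau(t)}(u(t))$ is absolutely continuous. By (4.5), almost everywhere,
$$\begin{aligned}M'&=-2\langle g,u-q\rangle_V-\mu\|q\|_V^2\\&\le-\frac1\mu\|g+su-\mu q\|_V^2-2s\langle u,q\rangle_V\le-\frac{\gamma\mu}{\tau(t)}M.\end{aligned}$$
Hence $\tau(t)^{-\gamma}M(t)$ is nonincreasing. Since $M(0)\le\|u_0\|_H^2$, this proves (4.4).

To prove optimality, fix $\theta\in(\gamma,\gamma')$ and take
$$H=L^2([1,\infty),\lambda^{-1-\theta}d\lambda),\qquad V=L^2([1,\infty),\lambda^{-\theta}d\lambda).$$
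For $\sigma\ge0$, define functions of $\lambda$ by
$$x(\sigma)=e^{-\lambda\sigma}(\theta+2\lambda\sigma),\qquad y(\sigma)=e^{-\lambda\sigma}(2-\theta-2\lambda\sigma).$$
Then $x'=\lambda y$, so that $\langle x',v\rangle_H=\langle y,v\rangle_V$ for $\sigma>0$.

Substitute $Z=2\lambda\sigma$. The probability density proportional to $Z^{-\theta}e^{-Z}$ on $(0,\infty)$ has mean and variance $1-\theta$. It follows that, as $\sigma\downarrow0$,
$$\frac{\big(\|x\|_V^2,\ \|y\|_V^2,\ \langle x,y\rangle_V\big)}{\Gamma(1-\theta)(2\sigma)^{\theta-1}}\longrightarrow(2-\theta,\ 2-\theta,\ \theta). \tag{4.6}$$
For $\omega>0$, put $u(t)=x(\omega(t_0-t))$ and $g(t)=\omega\,y(\omega(t_0-t))$. By (4.6), $u\in L^2(0,t_0;V)\cap H^1(0,t_0;V')$. Also, $\langle u',v\rangle+\langle g,v\rangle_V=0$. It remains to find admissible operators $B(t)$ with $B(t)u(t)=g(t)$. Note that $u(t)$ and $g(t)$ are linearly independent for $t<t_0$.

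In the general case, $\theta/(2-\theta)>a/b$. Choose $\omega<b$ with $\omega\theta/(2-\theta)>a$. For small $t_0$, (4.6) gives
$$\|g\|_V\le b\|u\|_V,\qquad\langle g,u\rangle_V\ge a\|u\|_V^2.$$
On the plane in $V$ spanned by $u$ and $g$, let $B(t)$ be the rotation followed by a dilation that sends $u$ to $g$. On the orthogonal complement, let $B(t)=aI$.

In the symmetric case, $\theta/(2-\theta)>2\sqrt{ab}/(a+b)$. Take $\omega=\sqrt{ab}$ and put $v=g-\frac{a+b}2u$. By (4.6), as $t\uparrow t_0$,
$$\frac{\|v\|_V^2}{\|u\|_V^2}\longrightarrow ab-(a+b)\sqrt{ab}\,\frac{\theta}{2-\theta}+\frac{(a+b)^2}4<\frac{(b-a)^2}4.$$
Thus $\|v\|_V\le\frac{b-a}2\|u\|_V$ on $[0,t_0)$ if $t_0$ is small. Let $\mathcal R(t)$ be the reflection of $V$ in a hyperplane that exchanges the directions of $u$ and $v$, and set
$$B(t)=\frac{a+b}2I+\frac{\|v\|_V}{\|u\|_V}\mathcal R(t).$$
This operator is symmetric, and its spectrum lies in $[a,b]$.

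In both cases, $B(t)$ is continuous on $[0,t_0)$ and defines forms satisfying (4.2); we may set $B(t_0)=aI$. The final value $u(t_0)$ is the constant function $\theta$. For $0<\tau\le1$,
$$M_\tau(u(t_0))=\theta^2\int_1^\infty\frac{\tau\lambda}{1+\tau\lambda}\,\lambda^{-1-\theta}d\lambda\ge\frac\theta2\,\tau^\theta.$$
Since $\theta<\gamma'$, we conclude that $u(t_0)\notin(H,V)_{\gamma',\infty}$. □
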